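# Distributionally robust optimization with one Wasserstein ball per portfolio: exact moment sets and semidefinite reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fonseca and Junca place a 2-Wasserstein ball of radius $\varepsilon\|x\|$ around the return distribution of each portfolio $x$. We study the set of all distributions on $\mathbb R^m$ that respect these balls in every direction, which is a max-sliced Wasserstein ball. For any center with finite second moments, we determine exactly which means and covariance matrices occur in this set. Each such pair is produced by a single transport plan that respects all the balls at once. It follows that the worst-case expectation of every quadratic loss, convex or not, is the value of a semidefinite program, and that it has a closed form in the convex case. For balls on $k$-dimensional projections, the same conclusion about transport plans holds after multiplying the radius by $\sqrt{3-2/k}$. In particular, the subspace robust relaxation of the projection robust Wasserstein distance between Gaussian laws is exact for $k=1$, and is within a factor $\sqrt3$ for every $k$ and every dimension. We prove that exactness characterizes Euclidean norms. For sub-Gaussian returns with covariance $\Sigma$, a radius of order $\sqrt{\operatorname{tr}\Sigma/N}$ protects all quadratic losses simultaneously.

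**Keywords:** Optimization, portfolio selection, max-sliced Wasserstein distance, semidefinite programming

## 1 Introduction

Many decisions under uncertainty are modelled by the problem $\min_{x\in\mathbb X}\mathbb E[f(x,\xi)]$, where the law of $\xi\in\mathbb R^m$ is known only through a sample $\widehat\xi_1,\dots,\widehat\xi_N$. Distributionally Robust Optimization (DRO) replaces it by

$$\min_{x\in\mathbb X}\ \sup_{\mathbb Q\in\mathcal D}\mathbb E_{\mathbb Q}[f(x,\xi)].\tag{1}$$

A good ambiguity set $\mathcal D$ should protect against the true law with a realistic amount of data, and the supremum over it should be computable. A common choice is a Wasserstein ball around the empirical distribution $\widehat{\mathbb P}_N$ [16].

**Definition 1 (Wasserstein distance).** For laws $\mathbb P,\mathbb Q$ on a Euclidean space, $W_2^2(\mathbb P,\mathbb Q)$ is the minimum of $\mathbb E\|\zeta-\xi\|^2$ over all pairs with $\xi\sim\mathbb P$ and $\zeta\sim\mathbb Q$. Such a pair is a *transport plan*, and $\mathbb E(\zeta-\xi)(\zeta-\xi)^T$ is its *displacement matrix*.

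All laws in this paper have finite second moments, and their support is unrestricted. The norms $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the Euclidean, operator and nuclear norms.

For the Markowitz problem, Fonseca and Junca [7] move the ball from the assets to the portfolio. Let $\mathbb P$ be a nominal law, for example $\widehat{\mathbb P}_N$, and let $\mathbb P^x$ be the law of $\langle x,\xi\rangle$ under $\mathbb P$. Their adversary may choose any law on the line within distance $\varepsilon\|x\|$ of $\mathbb P^x$. They find the worst mean and the worst variance explicitly; see also [2] and [8].

This adversary acts separately on each portfolio, although all portfolios are traded in one market. The markets compatible with the balls in every direction form the set

$$\mathcal D_\varepsilon(\mathbb P):=\big\{\mathbb Q:\ W_2(\mathbb Q^x,\mathbb P^x)\le\varepsilon\|x\|\ \text{ for all }x\in\mathbb R^m\big\}.\tag{2}$$

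Any law in the ball of one portfolio $x$ is reached within (2) by moving mass parallel to $x$. Thus the model of [7] is an ordinary DRO model over (2).

The set (2) is a ball for the max-sliced Wasserstein distance [4], whose statistical advantages are well established [1], [3]. For standard normal returns, $\mathcal D_\varepsilon(\widehat{\mathbb P}_N)$ contains the true law with high probability once $\varepsilon$ is of order $\sqrt{m/N}$, up to logarithms [1]. For fixed $m$, the ordinary ball needs a radius at least of order $N^{-1/m}$.

Optimization over (2) is much less understood. The exact reformulations that we know of, such as [7] and [17], concern losses that depend on a single linear combination of $\xi$. Several accounts, a book of options or a vector of prediction errors require the joint law, and then infinitely many transport constraints interact. Even evaluating the distance is a nonconvex problem. It is approached by local methods [15] or by convex relaxations [21], [24], and its kernel version is NP-hard [24]. For the ordinary ball, in contrast, Gelbrich's bound [10] leads to semidefinite programs for quadratic losses [13] and for minimax estimation [19].

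Our goal is to obtain such a theory for (2). Consider two pairs of means and covariance matrices, $(\theta,\Sigma)$ and $(\tilde\theta,\tilde\Sigma)$, and put

$$\delta:=\tilde\theta-\theta,\qquad \sigma(x):=\sqrt{x^T\Sigma x},\qquad \tilde\sigma(x):=\sqrt{x^T\tilde\Sigma x},$$

$$\rho(x)^2:=\langle x,\delta\rangle^2+\big(\tilde\sigma(x)-\sigma(x)\big)^2 .\tag{3}$$

**Theorem 1.1 (Main Theorem).** *Let $\mathbb P$ be any law on $\mathbb R^m$ with mean $\theta$ and covariance $\Sigma$, and let $R\succeq0$. For $\tilde\theta\in\mathbb R^m$ and $\tilde\Sigma\succeq0$, the following are equivalent.*

1. *Some law $\mathbb Q$ with mean $\tilde\theta$ and covariance $\tilde\Sigma$ satisfies $W_2^2(\mathbb Q^x,\mathbb P^x)\le x^TRx$ for all $x\in\mathbb R^m$.*
2. *$\rho(x)^2\le x^TRx$ for all $x\in\mathbb R^m$.*
3. *There is a matrix $C$ such that*
$$\begin{pmatrix}\Sigma&C\\C^T&\tilde\Sigma\end{pmatrix}\succeq0,\qquad \delta\delta^T+\Sigma+\tilde\Sigma-C-C^T\preceq R.$$
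4. *There is a transport plan from $\mathbb P$ to a law with mean $\tilde\theta$ and covariance $\tilde\Sigma$ whose displacement matrix is $\preceq R$.*

With $R=\varepsilon^2I$, this describes all first and second moments in (2). Condition 3 is a system of linear matrix inequalities in $(\tilde\theta,\tilde\Sigma,C)$, by a Schur complement. The matrix $\Sigma$ may be singular, so the theorem applies to $\widehat{\mathbb P}_N$ when $N<m$.

Condition 1 allows a different plan for every portfolio, while condition 4 uses one plan for all of them. The corresponding statement about the laws themselves is false. A displacement matrix $\preceq c^2\varepsilon^2I$ forces $W_2\le c\varepsilon\sqrt m$, so by the rates quoted above no constant $c$ works when $m\ge3$. See [20] for Hölder comparisons between the two distances. Theorem 1.1 shows that this unbounded gap is invisible to the first two moments.

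We use several known ideas. Lemma A.2 diagonalizes the linear transport map of [10]; the same choice of basis appears in the Fuchs–Caves formula for quantum fidelity [9]. The matrix implication $2\Rightarrow3$ can also be reached through sums-of-squares representations of matrix polynomials on a half-line [5]. Our route extends to projections of any dimension, where we combine it with Maurey's sampling argument [22]. The result for general norms uses the Dvoretzky–Rogers basis [6] and John's theorem [12].

Section 2 gives the reformulations, the extension to $k$-dimensional projections, the characterization of Euclidean norms and the choice of radius. Section 3 contains examples, and Section 4 concludes. The main proofs are in Appendix A.

## 2 Quadratic models using projected Wasserstein distances

Write $\Sigma=KK^T$, where $K$ has full column rank. For a quadratic loss

$$q(\xi)=\xi^TA\xi+2b^T\xi+c,\qquad A=A^T,$$

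define the block matrix $G:=[\,A\theta+b,\ \ AK\,]$.

**Theorem 2.1.** *For every $\varepsilon>0$ and every quadratic loss,*

$$\max_{\mathbb Q\in\mathcal D_\varepsilon(\mathbb P)}\mathbb E_{\mathbb Q}[q]=\mathbb E_{\mathbb P}[q]+\begin{cases}\min\limits_{\Lambda,\Theta}&\varepsilon^2\operatorname{tr}\Lambda+\operatorname{tr}\Theta\\[1mm] \text{subject to}&\begin{pmatrix}\Lambda-A&G\\G^T&\Theta\end{pmatrix}\succeq0,\quad\Lambda\succeq0.\end{cases}\tag{4}$$

The scalar multiplier of ordinary Wasserstein duality has become a matrix. Since $G$ is linear in $(A,b)$, problem (1) is a semidefinite program whenever $A,b,c$ are affine in the decision and $\mathbb X$ is semidefinite representable. This covers the expected loss of an option portfolio in the delta-gamma approximation, where $A$ is usually indefinite.

**Corollary 2.1.1.** *If $A\succeq0$, then*

$$\max_{\mathbb Q\in\mathcal D_\varepsilon(\mathbb P)}\mathbb E_{\mathbb Q}[q]=\mathbb E_{\mathbb P}[q]+\varepsilon\operatorname{tr}\Big[\big(\mathbb E_{\mathbb P}[\nabla q\nabla q^T]\big)^{1/2}\Big]+\varepsilon^2\operatorname{tr}A,\tag{5}$$

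$$\max_{\mathbb Q\in\mathcal D_\varepsilon(\mathbb P)}\operatorname{tr}(A\operatorname{Cov}_{\mathbb Q})=\operatorname{tr}(A\Sigma)+2\varepsilon\|AK\|_*+\varepsilon^2\operatorname{tr}A.\tag{6}$$

*If the mean of $\mathbb Q$ is fixed at $\theta+\delta$, with $\|\delta\|\le\varepsilon$, the maximum in (6) becomes*

$$\operatorname{tr}(A\Sigma)+2\|R_\delta^{1/2}AK\|_*+\operatorname{tr}(AR_\delta),\qquad R_\delta:=\varepsilon^2I-\delta\delta^T.\tag{7}$$

For $A=xx^T$, formula (6) is $(\|K^Tx\|+\varepsilon\|x\|)^2$, the objective obtained in [7]. For $m=1$, formula (7) is Theorem A.2 of that paper. Matrices of higher rank allow several accounts to face the same market.

**Corollary 2.1.2.** *Consider long-only portfolios $X=[x_1,\dots,x_n]$ whose worst-case expected returns over $\mathcal D_\varepsilon(\mathbb P)$ must reach $\mu_1,\dots,\mu_n$. Minimizing the worst-case sum of their variances is equivalent to the semidefinite representable problem*

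$$\begin{cases}\min\limits_{X,A}&\operatorname{tr}(A\Sigma)+2\varepsilon\|AK\|_*+\varepsilon^2\operatorname{tr}A\\ \text{subject to}&A\succeq XX^T,\\ &\langle\theta,x_j\rangle-\varepsilon\|x_j\|\ge\mu_j,\quad \mathbf 1^Tx_j=1,\quad x_j\ge0,\qquad j=1,\dots,n.\end{cases}$$

We next allow balls on the joint law of $k$ orthonormal combinations of the assets, where $1\le k\le m$. Let $\mathbb P^V$ be the image of $\mathbb P$ under orthogonal projection onto a subspace $V$. Let $\phi_k(D)$ be the sum of the $k$ largest eigenvalues of $D$. Paty and Cuturi [21] define the *projection robust* distance and its convex relaxation, the *subspace robust* distance, by

$$\mathcal P_k(\mathbb P,\mathbb Q):=\sup_{\dim V=k}W_2(\mathbb P^V,\mathbb Q^V),\qquad \mathcal S_k^2(\mathbb P,\mathbb Q):=\min_D\phi_k(D).$$

The minimum runs over the displacement matrices of plans from $\mathbb P$ to $\mathbb Q$. Projecting a plan shows that $\mathcal P_k\le\mathcal S_k$. The next theorem reverses this inequality at the level of moments, with no dependence on the dimension.

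**Theorem 2.2.** *For any laws $\mathbb P,\mathbb Q$ on $\mathbb R^m$, there is a law $\mathbb Q'$ with the same mean and covariance as $\mathbb Q$ such that*

$$\mathcal S_k^2(\mathbb P,\mathbb Q')\le\Big(3-\frac2k\Big)\mathcal P_k^2(\mathbb P,\mathbb Q).$$

*If $\mathbb P$ and $\mathbb Q$ are Gaussian, one can take $\mathbb Q'=\mathbb Q$. Thus $\mathcal P_1=\mathcal S_1$ and $\mathcal P_k\le\mathcal S_k\le\sqrt3\,\mathcal P_k$ on Gaussian laws.*

**Corollary 2.2.1.** *For $\varepsilon>0$, let $\pi_k$ be the minimum of $\lambda\varepsilon^2+\operatorname{tr}\Theta$ under the constraints of (4) together with $\Lambda\preceq\lambda I$ and $\operatorname{tr}\Lambda\le k\lambda$. For every center $\mathbb P$ and every quadratic loss,*

$$\pi_k\ \le\ \sup_{\mathcal P_k(\mathbb P,\mathbb Q)\le\varepsilon}\mathbb E_{\mathbb Q}[q]-\mathbb E_{\mathbb P}[q]\ \le\ \Big(3-\frac2k\Big)\pi_k.$$

One may also replace $\varepsilon\|x\|$ by an arbitrary norm $r(x)$. This makes no difference to the derivation of the single-portfolio formulas. It does change the joint problem.

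Let $\kappa(r)$ be the least constant with the following property. Whenever two centered Gaussian laws satisfy $W_2(\mathbb P^x,\mathbb Q^x)\le r(x)$ for all $x$, some plan between them has a displacement matrix $D$ with $x^TDx\le\kappa(r)^2r(x)^2$ for all $x$. Let $d(r)$ be the Banach–Mazur distance to Euclidean space, that is, the least $d$ such that $r\le e\le d\,r$ for some inner-product norm $e$.

**Theorem 2.3.** *For a norm $r$ on $\mathbb R^m$, we have $\kappa(r)=1$ if and only if $r$ comes from an inner product. In general,*

$$\frac{d(r)}{\sqrt{2\log_2(2m)}}\le\kappa(r)\le d(r).$$

*For the $\ell_p$ norm, $1\le p\le\infty$, we have $2^{-1/2}m^{|1/2-1/p|}\le\kappa\le m^{|1/2-1/p|}$.*

Up to a linear change of coordinates, the radius chosen in [7] is therefore the only norm for which one plan can always replace the separate plans without loss.

### 2.1 Calibration of the radius

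By Theorem 1.1, quadratic losses are protected as soon as the true moments satisfy condition 2. The true law need not belong to the ball. In this subsection, $\mathbb P$ denotes the true law and the sample is i.i.d.

**Theorem 2.4.** *Suppose that $\xi=\theta+\Sigma^{1/2}z$, where $z$ has identity covariance and $\mathbb Ee^{\langle u,z\rangle}\le e^{L^2\|u\|^2/2}$ for all $u$. For $\beta\in(0,1)$, set*

$$\varepsilon_N:=C_0L^2\,\frac{\sqrt{\operatorname{tr}\Sigma}+\sqrt{\|\Sigma\|_{\rm op}\log(3/\beta)}}{\sqrt N},$$

*where $C_0$ is a suitable absolute constant. With probability at least $1-\beta$, for all $\varepsilon\ge\varepsilon_N$ and all quadratic $q$,*

$$\mathbb E_{\mathbb P}[q]\ \le\ \max_{\mathbb Q\in\mathcal D_\varepsilon(\widehat{\mathbb P}_N)}\mathbb E_{\mathbb Q}[q]\ \le\ \max_{\mathbb Q\in\mathcal D_{2\varepsilon}(\mathbb P)}\mathbb E_{\mathbb Q}[q].\tag{8}$$

The first inequality also covers losses selected from the data. The second limits the conservatism, explicitly so for convex losses by (5).

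The order of the radius cannot be improved in general. Protecting all linear losses already requires $\varepsilon\ge\|\widehat\theta-\theta\|$, where $\widehat\theta$ is the sample mean, and this quantity has mean square $\operatorname{tr}\Sigma/N$. Containing the true law can be much more expensive: for a symmetric two-point law on the line, it takes a radius of order $N^{-1/4}$.

## 3 Examples and results

The examples in this section are analytic.

### 3.1 Comparison with separate adversaries

Take a market with one factor, $K=(1,\dots,1)^T$, and $m$ accounts that each hold a different asset. Adding their individual worst-case variances gives

$$m+2\varepsilon m+\varepsilon^2m.$$

By (6), the largest total that a single market in (2) can produce is

$$m+2\varepsilon\sqrt m+\varepsilon^2m.$$

Applying the one-portfolio formula to each account overstates the first-order cost of ambiguity by a factor $\sqrt m$.

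### 3.2 Comparison with the ordinary ball

Let the returns be standard normal, and let $\widehat\Sigma$ be the sample covariance. The first and second moments in an ordinary ball around $\widehat{\mathbb P}_N$ form a compact convex set. By separation, the ball protects all quadratic losses only if this set contains the true moments. By [10], its squared radius must then be at least

$$\|\widehat\theta\|^2+\operatorname{tr}\big[(\widehat\Sigma^{1/2}-I)^2\big].$$

For fixed $m$, the delta method shows that $N$ times this quantity converges in law to $\chi^2_m+\frac12\chi^2_{m(m+1)/2}$, with independent summands; compare [23]. The necessary radius is thus of order $m/\sqrt N$, against $\sqrt{m/N}$ in Theorem 2.4.

At equal radius, the two balls give the same worst case for a single portfolio. Once both are calibrated to protect all quadratic losses, the ordinary ball therefore adds a margin larger by a factor of order $\sqrt m$ to the standard deviation of each portfolio. This gain concerns losses of low rank. For $A=I$ the two margins are comparable.

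### 3.3 Minimax estimation

Let $\mathbb P$ be Gaussian, split $\xi=(u,v)$, and consider

$$\inf_\psi\ \sup_{\mathbb Q\in\mathcal D_\varepsilon(\mathbb P)}\mathbb E_{\mathbb Q}\|u-\psi(v)\|^2$$

over all Borel estimators $\psi$. Then affine estimators give the same infimum, and their worst-case risk is given by (5).

The argument is the one used for the ordinary ball in [19]. The risk of an affine estimator is convex in its coefficients and affine in the first and second moments of $\mathbb Q$. These moments range over a compact convex set, as shown in Appendix A.3, so the minimax theorem provides least favorable moments. The Gaussian law with those moments lies in (2), because $W_2(\mathbb P^x,\mathbb Q^x)=\rho(x)$ for Gaussian laws. Under that law, no estimator improves on the best affine one.

### 3.4 Imposing the balls only for long-only portfolios

The decisions above may be long-only, but (2) constrains every direction. This is essential for our description of the moments.

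Let $\mathbb P$ be the point mass at zero and let $B$ be a symmetric integer matrix. Choose an integer $\varepsilon$ with $\varepsilon^2\ge\sum_{i,j}|B_{ij}|$. A centered law with covariance $\varepsilon^2I-B$ satisfies the constraints for all $x\ge0$ exactly when $x^TBx\ge0$ for all $x\ge0$. Testing this is co-NP-complete [18]. Hence recognizing the admissible moments becomes co-NP-hard if only nonnegative directions are constrained.

## 4 Conclusions and future work

One Euclidean 2-Wasserstein ball per direction gives an ambiguity set whose first two moments have an exact semidefinite description. This makes quadratic DRO over the set tractable for every center. The description holds within a factor $\sqrt3$ in the radius for projections of any dimension, and the reduction to one transport plan is exact for no norm other than a Euclidean one.

We have not determined the best constant in Theorem 2.2 for $1<k<m$, nor whether the logarithm in Theorem 2.3 is needed. Support constraints and nonquadratic losses of several portfolios are not covered by our results.

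## References

[1] D. Bartl and S. Mendelson. Structure preservation via the Wasserstein distance. *arXiv:2209.07058*.

[2] J. Blanchet, L. Chen, and X. Y. Zhou. Distributionally robust mean-variance portfolio selection with Wasserstein distances. *Management Science*, 68(9), 2022.

[3] M. T. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. *arXiv:2403.00666*.

[4] I. Deshpande et al. Max-sliced Wasserstein distance and its use for GANs. *CVPR*, 2019.

[5] H. Dette and W. J. Studden. Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$. *Linear Algebra and its Applications*, 345, 2002.

[6] A. Dvoretzky and C. A. Rogers. Absolute and unconditional convergence in normed linear spaces. *Proceedings of the National Academy of Sciences*, 36, 1950.

[7] D. Fonseca and M. Junca. Distributionally Robust Optimization based in Wasserstein metric applied to portfolio optimization. Manuscript, Universidad de los Andes.

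[8] D. Fonseca and M. Junca. Decision-dependent Wasserstein distributionally robust optimization. *arXiv:2303.03971*.

[9] C. A. Fuchs and C. M. Caves. Mathematical techniques for quantum communication theory. *Open Systems & Information Dynamics*, 3, 1995.

[10] M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Mathematische Nachrichten*, 147, 1990.

[11] D. Hsu, S. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012.

[12] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

[13] D. Kuhn, P. Mohajerin Esfahani, V. A. Nguyen, and S. Shafieezadeh-Abadeh. Wasserstein distributionally robust optimization: theory and applications in machine learning. *INFORMS TutORials in Operations Research*, 2019.

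[14] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, 2017.

[15] T. Lin, C. Fan, N. Ho, M. Cuturi, and M. I. Jordan. Projection robust Wasserstein distance and Riemannian optimization. *NeurIPS*, 2020.

[16] P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. *Mathematical Programming*, 171, 2018.

[17] J. L. Montiel Olea, C. Rush, A. Velez, and J. Wiesel. The out-of-sample prediction error of the square-root-LASSO and related estimators. *arXiv:2211.07608*.

[18] K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39, 1987.

[19] V. A. Nguyen, S. Shafieezadeh-Abadeh, D. Kuhn, and P. Mohajerin Esfahani. Bridging Bayesian and minimax mean square error estimation via Wasserstein distributionally robust optimization. *Mathematics of Operations Research*, 48(1), 2023.

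[20] J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. *arXiv:2608.13374*.

[21] F.-P. Paty and M. Cuturi. Subspace robust Wasserstein distances. *ICML*, 2019.

[22] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[23] T. Rippl, A. Munk, and A. Sturm. Limit laws of the empirical Wasserstein distance: Gaussian distributions. *Journal of Multivariate Analysis*, 151, 2016.

[24] J. Wang, M. Boedihardjo, and Y. Xie. Statistical and computational guarantees of kernel max-sliced Wasserstein distances. *ICML*, 2025.

## A Proofs

We first establish two lemmas on transport plans with prescribed moments. The theorems are then proved in the order in which they depend on each other.

### A.1 Transport plans with prescribed moments

Fix $(\theta,\Sigma)$ and $(\tilde\theta,\tilde\Sigma)$, and define the nonempty compact convex set

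$$\mathcal E:=\left\{\delta\delta^T+\Sigma+\tilde\Sigma-C-C^T:\ \begin{pmatrix}\Sigma&C\\C^T&\tilde\Sigma\end{pmatrix}\succeq0\right\}.$$

**Lemma A.1.** *Let $\mathbb P$ have moments $(\theta,\Sigma)$. Every $D\in\mathcal E$ is the displacement matrix of a plan from $\mathbb P$ to a law with moments $(\tilde\theta,\tilde\Sigma)$. This law can be taken Gaussian if $\mathbb P$ is Gaussian.*

*Proof.* Let $C$ correspond to $D$, and let $\Sigma^\dagger$ be the pseudoinverse of $\Sigma$. Positivity of the block matrix gives $\Sigma\Sigma^\dagger C=C$ and $\tilde\Sigma-C^T\Sigma^\dagger C\succeq0$. Take $\xi\sim\mathbb P$ and an independent centered Gaussian vector $g$ with covariance $\tilde\Sigma-C^T\Sigma^\dagger C$. Then

$$\zeta:=\tilde\theta+C^T\Sigma^\dagger(\xi-\theta)+g$$

has moments $(\tilde\theta,\tilde\Sigma)$, and $\operatorname{Cov}(\xi,\zeta)=C$. Hence the displacement matrix is $D$. □

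In particular, all matrices in $\mathcal E$ are positive semidefinite. For any pair of real random variables with means $\langle x,\theta\rangle,\langle x,\tilde\theta\rangle$ and standard deviations $\sigma(x),\tilde\sigma(x)$, the Cauchy–Schwarz inequality bounds the mean squared difference below by $\rho(x)^2$. Therefore

$$\rho(x)\le W_2(\mathbb P^x,\mathbb Q^x)\tag{9}$$

for all laws with the given moments. The next lemma attains the bound $\rho$ in $m$ directions at once.

**Lemma A.2.** *For every $\Omega\succeq0$, there are $x_1,\dots,x_m\in\mathbb R^m$ and $D\in\mathcal E$ such that*

$$\Omega=\sum_{i=1}^mx_ix_i^T\qquad\text{and}\qquad\operatorname{tr}(\Omega D)=\sum_{i=1}^m\rho(x_i)^2.$$

*Proof.* Suppose first that $\Omega,\Sigma,\tilde\Sigma$ are positive definite. Put $S=\Omega^{1/2}\Sigma\Omega^{1/2}$ and $\tilde S=\Omega^{1/2}\tilde\Sigma\Omega^{1/2}$. The matrix

$$T:=S^{-1/2}\big(S^{1/2}\tilde SS^{1/2}\big)^{1/2}S^{-1/2}$$

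is positive definite and satisfies $TST=\tilde S$. Choose an orthonormal basis with $Tu_i=t_iu_i$, and set $x_i=\Omega^{1/2}u_i$. Then $\sum_ix_ix_i^T=\Omega$.

For $\xi$ with moments $(\theta,\Sigma)$, define

$$\zeta:=\tilde\theta+\Omega^{-1/2}T\Omega^{1/2}(\xi-\theta).$$

This vector has moments $(\tilde\theta,\tilde\Sigma)$, so the displacement matrix $D$ belongs to $\mathcal E$. Moreover,

$$\langle x_i,\zeta-\tilde\theta\rangle=t_i\langle x_i,\xi-\theta\rangle,\qquad t_i>0.$$

It follows that $\tilde\sigma(x_i)=t_i\sigma(x_i)$ and

$$x_i^TDx_i=\langle x_i,\delta\rangle^2+(t_i-1)^2\sigma(x_i)^2=\rho(x_i)^2.$$

Summing over $i$ proves the claim in this case.

In general, add $\eta I$ to each of the three matrices and let $\eta\downarrow0$. The vectors $x_i$ and the cross-covariance matrices $C$ remain bounded. Along a convergent subsequence, the block inequality and both identities pass to the limit. □

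### A.2 Proofs of Theorems 1.1 and 2.2

*Proof of Theorem 1.1.* Inequality (9) gives $1\Rightarrow2$, Lemma A.1 gives $3\Rightarrow4$, and projecting the plan gives $4\Rightarrow1$.

Assume condition 2. The minimax theorem on compact convex sets gives

$$\min_{D\in\mathcal E}\lambda_{\max}(D-R)=\max_{\Omega\succeq0,\ \operatorname{tr}\Omega=1}\ \min_{D\in\mathcal E}\operatorname{tr}\big(\Omega(D-R)\big).$$

For each $\Omega$, Lemma A.2 bounds the inner minimum by $\sum_i\big(\rho(x_i)^2-x_i^TRx_i\big)\le0$. Hence some $D\in\mathcal E$ satisfies $D\preceq R$, which is condition 3. □

*Proof of Theorem 2.2.* Let $\mathbb P,\mathbb Q$ have moments $(\theta,\Sigma),(\tilde\theta,\tilde\Sigma)$, and put $\varepsilon=\mathcal P_k(\mathbb P,\mathbb Q)$. For $D\succeq0$,

$$\phi_k(D)=\max\{\operatorname{tr}(\Omega D):\ 0\preceq\Omega\preceq I,\ \operatorname{tr}\Omega\le k\}.\tag{10}$$

The minimax theorem and Lemma A.2 therefore provide vectors $x_i$ such that, with $a_i:=\rho(x_i)^2$,

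$$\sum_ix_ix_i^T\preceq I,\qquad\sum_i\|x_i\|^2\le k,\qquad\min_{D\in\mathcal E}\phi_k(D)\le\sum_ia_i.\tag{11}$$

Discard the indices with $a_i=0$. Let $I_+$ contain the remaining indices with $\tilde\sigma(x_i)\ge\sigma(x_i)$, and let $I_-$ contain the others. We claim that

$$\sum_{i\in I_\pm}a_i\le\varepsilon^2\Big(1-\frac1k+\frac1k\sum_{i\in I_\pm}\|x_i\|^2\Big).\tag{12}$$

We prove this for $I_+$, which we may assume nonempty. The proof for $I_-$ is the same with $\mathbb P$ and $\mathbb Q$ exchanged.

For $i\in I_+$, define

$$h_i(\zeta):=\langle x_i,\delta\rangle+\Big(1-\frac{\sigma(x_i)}{\tilde\sigma(x_i)}\Big)\langle x_i,\zeta-\tilde\theta\rangle,$$

omitting the second term if $\tilde\sigma(x_i)=0$. This function depends only on $\langle x_i,\zeta\rangle$, and $\mathbb E_{\mathbb Q}h_i^2=a_i$.

Suppose that $x_i\in V$ and that $(\xi,\zeta)$ is any plan between $\mathbb P^V$ and $\mathbb Q^V$. The covariance of $\langle x_i,\xi\rangle$ and $\langle x_i,\zeta\rangle$ is at most $\sigma(x_i)\tilde\sigma(x_i)$. Since the coefficient in $h_i$ is nonnegative,

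$$\mathbb E\big[h_i(\zeta)\langle x_i,\zeta-\xi\rangle\big]\ge\langle x_i,\delta\rangle^2+\big(\tilde\sigma(x_i)-\sigma(x_i)\big)^2=a_i.\tag{13}$$

Put $a=\sum_{I_+}a_i$. Draw $i_1,\dots,i_k$ independently from $I_+$ with probabilities $a_i/a$, and form the vector field

$$F(\zeta):=\frac1k\sum_{l=1}^k\frac a{a_{i_l}}h_{i_l}(\zeta)\,x_{i_l}.$$

For each draw, choose a $k$-dimensional subspace $V$ containing the selected vectors, and an optimal plan between $\mathbb P^V$ and $\mathbb Q^V$. The field $F$ depends only on the projection onto $V$. By (13) and Cauchy–Schwarz,

$$a\le\mathbb E\langle F(\zeta),\zeta-\xi\rangle\le\varepsilon\|F\|_{L^2(\mathbb Q)}.\tag{14}$$

By independence, the average of $\|F\|^2_{L^2(\mathbb Q)}$ over the draws is

$$\Big(1-\frac1k\Big)\Big\|\sum_{I_+}h_ix_i\Big\|_{L^2(\mathbb Q)}^2+\frac ak\sum_{I_+}\|x_i\|^2.$$

The first inequality in (11) gives $\|\sum h_ix_i\|^2\le\sum h_i^2$ pointwise. The squared $L^2$ norm in the first term is therefore at most $a$. Squaring (14), averaging and dividing by $a$ proves (12).

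Adding the two inequalities (12) and using (11), we obtain

$$\min_{D\in\mathcal E}\phi_k(D)\le\Big(3-\frac2k\Big)\varepsilon^2.$$

Lemma A.1 now supplies $\mathbb Q'$. If $\mathbb P$ and $\mathbb Q$ are Gaussian, then $\mathbb Q'$ is Gaussian with the moments of $\mathbb Q$, so $\mathbb Q'=\mathbb Q$. □

### A.3 Duality and explicit formulas

*Proof of Theorem 2.1 and Corollary 2.2.1.* For $\xi\sim\mathbb P$, put $w=(1,K^\dagger(\xi-\theta))$. Then $\mathbb Eww^T=I$ and $\xi=[\theta,K]w$ almost surely. In particular, $A\xi+b=Gw$.

For a plan with displacement $\Delta=\zeta-\xi$, set

$$Z=\mathbb E\Delta w^T,\qquad D=\mathbb E\Delta\Delta^T.$$

Then $D-ZZ^T=\mathbb E(\Delta-Zw)(\Delta-Zw)^T\succeq0$. Conversely, every pair with $D\succeq ZZ^T$ arises from $\Delta=Zw+g$, where $g$ is independent, centered and has covariance $D-ZZ^T$.

The first and second moments of $\zeta$ are affine in $(Z,D)$. By Theorem 1.1, the moments occurring in (2) are thus the affine image of the compact convex set $\{ZZ^T\preceq D\preceq\varepsilon^2I\}$. Expanding $q(\xi+\Delta)$ gives

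$$\max_{\mathcal S_k(\mathbb P,\mathbb Q)\le\varepsilon}\mathbb E_{\mathbb Q}[q]-\mathbb E_{\mathbb P}[q]=\max_{D\succeq ZZ^T,\ \phi_k(D)\le\varepsilon^2}\big\{2\operatorname{tr}(G^TZ)+\operatorname{tr}(AD)\big\}.\tag{15}$$

By (10), the constraint $\phi_k(D)\le\varepsilon^2$ says that $\lambda\varepsilon^2-\operatorname{tr}(\Lambda D)\ge0$ on the closed convex cone

$$\mathcal K=\{(\lambda,\Lambda):\ 0\preceq\Lambda\preceq\lambda I,\ \operatorname{tr}\Lambda\le k\lambda\}.$$

At $(Z,D)=(0,0)$, this inequality is strict for every nonzero element of $\mathcal K$. Slater's condition holds, so (15) equals

$$\min_{(\lambda,\Lambda)\in\mathcal K}\Big\{\lambda\varepsilon^2+\sup_{D\succeq ZZ^T}\big[2\operatorname{tr}(G^TZ)-\operatorname{tr}((\Lambda-A)D)\big]\Big\}.$$

The supremum is infinite unless $\Lambda-A\succeq0$, and in that case we may take $D=ZZ^T$. Maximizing over $Z$ gives $\operatorname{tr}(G^T(\Lambda-A)^\dagger G)$ if the columns of $G$ lie in the range of $\Lambda-A$, and $+\infty$ otherwise. By the Schur complement, this is the least $\operatorname{tr}\Theta$ allowed by the block inequality in (4). Hence (15) equals $\pi_k=\pi_k(\varepsilon)$.

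The inequality $\mathcal P_k\le\mathcal S_k$ gives the lower bound in Corollary 2.2.1. Since $\mathbb E_{\mathbb Q}[q]$ depends only on two moments, Theorem 2.2 gives the upper bound $\pi_k(\varepsilon\sqrt{3-2/k})$. This is at most $(3-2/k)\pi_k(\varepsilon)$, because $\operatorname{tr}\Theta\ge0$.

For $k=1$, the two bounds coincide and the best choice of $\lambda$ is $\operatorname{tr}\Lambda$. This proves (4). □

*Proof of Corollary 2.1.1.* In (15) with $k=1$ and $A\succeq0$, it is optimal to take $D=\varepsilon^2I$. The remaining constraint is $\|Z\|_{\rm op}\le\varepsilon$, so the value is $2\varepsilon\|G\|_*+\varepsilon^2\operatorname{tr}A$. Since $4GG^T=\mathbb E_{\mathbb P}[\nabla q\nabla q^T]$, this is (5).

Now write $Z=[\delta,Y]$ and $H=D-\delta\delta^T$. The covariance of $\zeta$ is $\Sigma+KY^T+YK^T+H$, and the constraints are $YY^T\preceq H\preceq R_\delta$. It is optimal to take $H=R_\delta$. The feasible matrices $Y$ are then $R_\delta^{1/2}U$ with $\|U\|_{\rm op}\le1$, which gives (7). The feasible set of $(Y,H)$ is largest at $\delta=0$, which gives (6). □

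*Proof of Corollary 2.1.2.* The means occurring in (2) are $\theta+\delta$ with $\|\delta\|\le\varepsilon$, which gives the return constraints. The worst-case sum of variances is (6) with $A=XX^T$. The left side of (6) is nondecreasing in the semidefinite order, so relaxing to $A\succeq XX^T$ does not change the minimum. □

### A.4 Proof of Theorem 2.3

Write $\kappa=\kappa(r)$. If $r\le e\le d\,r$ with $e(x)^2=x^TRx$, then Theorem 1.1 and Lemma A.1 give $\kappa\le d$. The lower bounds rest on the following lemma.

**Lemma A.3.** *Let $x_1,\dots,x_m$ be a basis, and let $h_j$ be the $r$-distance from $x_j$ to $\operatorname{span}(x_{j+1},\dots,x_m)$. There is $D\succeq0$ such that*

$$x^TDx\le\kappa^2r(x)^2\quad\text{for all }x,\qquad x_j^TDx_j\ge h_j^2\quad\text{for all }j.$$

*Proof.* Fix $\tau\in(0,1)$. For large $t$, put $\lambda_j=t^{m-j+1}$ and $\tilde\lambda_j=\lambda_j+\tau h_j$. For $x=\sum z_jx_j$, define two covariance forms by

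$$\sigma(x)^2=\sum_j\lambda_j^2z_j^2,\qquad\tilde\sigma(x)^2=\sum_j\tilde\lambda_j^2z_j^2.$$

For $x\ne0$, the numbers $p_j=\tilde\lambda_j|z_j|/\tilde\sigma(x)$ satisfy $\sum p_j^2=1$. Thus $\sigma(x)\ge\sum p_j\lambda_j|z_j|$, and

$$0\le\tilde\sigma(x)-\sigma(x)\le\tau\sum_jp_jh_j|z_j|.\tag{16}$$

We claim that $\tilde\sigma-\sigma\le r$ for all large $t$. Otherwise, there are $t\to\infty$ and vectors with $r(x)=1$ and $\tilde\sigma(x)-\sigma(x)>1$. Pass to a subsequence along which $z\to z^*$ and $p\to p^*$, and let $j$ be the first index with $z_j^*\ne0$. For $l>j$,

$$p_l\le\frac{\tilde\lambda_l|z_l|}{\tilde\lambda_j|z_j|}\longrightarrow0.$$

The right side of (16) therefore tends to $\tau p_j^*h_j|z_j^*|$. The definition of $h_j$ gives $h_j|z_j^*|\le r(\sum_l z_l^*x_l)=1$. The limit is at most $\tau<1$, a contradiction.

Apply the definition of $\kappa$ to the centered Gaussian laws with these covariance forms. We obtain a displacement matrix with $x^TDx\le\kappa^2r(x)^2$ for all $x$. By (9), it also satisfies $x_j^TDx_j\ge\tau^2h_j^2$. These matrices are bounded, so we may let $\tau\uparrow1$ along a convergent subsequence. □

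Since $h_m=r(x_m)$, the lemma gives $\kappa\ge1$. Hence $\kappa=1$ for inner-product norms.

Given an inner product with norm $|\cdot|$, construct a Dvoretzky–Rogers basis as follows. Choose $x_j$ to maximize $r$ on the unit sphere of $E_j=\{x_1,\dots,x_{j-1}\}^\perp$, and put $\alpha_j=r(x_j)$. The sequence $\alpha_j$ is nonincreasing.

For this basis, $h_j=\alpha_j$. Indeed, take a linear functional $f$ on $E_j$ with $|f|\le r$ and $f(x_j)=\alpha_j$. Then $|f(y)|\le\alpha_j|y|$ on $E_j$, with equality at $x_j$. Hence $f$ vanishes on $E_{j+1}$, and $r(x_j+y)\ge\alpha_j$ for all $y\in E_{j+1}$.

*The equality case.* Suppose that $\kappa=1$. Choose coordinates in which the ellipsoid of least volume containing $\{r\le1\}$ is the Euclidean unit ball. Then $r\ge|\cdot|$, so every $\alpha_j\ge1$. John's theorem [12] gives

$$I=\sum_lw_ly_ly_l^T,\qquad r(y_l)=|y_l|=1,\qquad w_l\ge0,\qquad\sum_lw_l=m.$$

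The matrix of Lemma A.3 satisfies

$$\sum_j\alpha_j^2\le\operatorname{tr}D=\sum_lw_ly_l^TDy_l\le m.$$

Thus $\alpha_1=1$, and $r=|\cdot|$.

*The general lower bound.* Define the compact convex sets

$$\mathcal H=\{D\succeq0:\ x^TDx\le\kappa^2r(x)^2\text{ for all }x\},\qquad\mathcal N=\operatorname{conv}\{yy^T:\ r(y)=1\},$$

and put $J=\lfloor\log_2m\rfloor+1$. Take a positive definite $M=\sum_lw_ly_ly_l^T\in\mathcal N$, with $w_l\ge0$, $\sum_l w_l=1$ and $r(y_l)=1$. Construct the basis above for $|x|^2=x^TM^{-1}x$. Then $M=\sum_jx_jx_j^T$.

For $0\le s<J$, let $P_s$ be the orthogonal projection, in this inner product, onto the span of the $x_j$ with $2^s\le j<2^{s+1}$. We have

$$r(P_sy)\le\alpha_{2^s}|P_sy|,\qquad\sum_lw_l|P_sy_l|^2=\operatorname{rank}P_s\le2^s.$$

The Minkowski and Cauchy–Schwarz inequalities, followed by the monotonicity of $\alpha_j$, give

$$1=\Big(\sum_lw_lr(y_l)^2\Big)^{1/2}\le\sum_s2^{s/2}\alpha_{2^s}\le\Big(2J\sum_j\alpha_j^2\Big)^{1/2}.$$

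By Lemma A.3, $\max_{D\in\mathcal H}\operatorname{tr}(DM)\ge1/(2J)$. This extends by continuity to every $M\in\mathcal N$. The minimax theorem then gives a single $D\in\mathcal H$ with $y^TDy\ge r(y)^2/(2J)$ for all $y$. Consequently, $d(r)\le\kappa\sqrt{2J}\le\kappa\sqrt{2\log_2(2m)}$.

*The $\ell_p$ norms.* The upper bound follows by comparison with $\ell_2$.

For $p\ge2$, apply Lemma A.3 to the standard basis, for which $h_j=1$. For a uniform random sign vector $\eta$,

$$m\le\operatorname{tr}D=\mathbb E\,\eta^TD\eta\le\kappa^2m^{2/p}.$$

For $p\le2$, use the orthonormal discrete cosine basis, whose entries are at most $\sqrt{2/m}$ in absolute value. With $p'$ the conjugate exponent, Hölder's inequality gives $h_j\ge1/\|x_j\|_{p'}\ge m^{1/p-1/2}/\sqrt2$. Computing the trace in this basis and in the standard one gives

$$\tfrac12m^{2/p}\le\operatorname{tr}D\le\kappa^2m.$$

These are the stated bounds. □

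### A.5 Proof of Theorem 2.4

We use two published estimates. For $u\ge0$, the inequality of [11] gives, with probability at least $1-e^{-u^2}$,

$$\|\widehat\theta-\theta\|\le\frac L{\sqrt N}\Big(\sqrt{\operatorname{tr}\Sigma}+u\sqrt{2\|\Sigma\|_{\rm op}}\Big).$$

Next, let $B$ have $N$ independent rows distributed as $z$, let $T$ be a bounded symmetric set, and let $g$ be standard Gaussian. The matrix deviation inequality [14] gives, with probability at least $1-2e^{-u^2}$,

$$\sup_{y\in T}\big|\|By\|-\sqrt N\|y\|\big|\le C_1L^2\Big(\mathbb E\sup_{y\in T}\langle g,y\rangle+u\sup_{y\in T}\|y\|\Big),$$

where $C_1$ is an absolute constant.

Take $u^2=\log(3/\beta)$ and $T=\{\Sigma^{1/2}x:\|x\|\le1\}$. The expected supremum is at most $\sqrt{\operatorname{tr}\Sigma}$, and $\sup_T\|y\|=\|\Sigma\|_{\rm op}^{1/2}$. Let $\widehat\sigma(x)$ be the sample standard deviation of $\langle x,\xi\rangle$, and put

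$$s(x)^2:=\frac1N\|B\Sigma^{1/2}x\|^2=\widehat\sigma(x)^2+\langle x,\widehat\theta-\theta\rangle^2.$$

The function (3) for the pair $\mathbb P,\widehat{\mathbb P}_N$ satisfies

$$\rho(x)\le2|\langle x,\widehat\theta-\theta\rangle|+|s(x)-\sigma(x)|.$$

Since $L\ge1$, the two estimates give $\rho(x)\le\varepsilon_N\|x\|$ for all $x$, with probability at least $1-\beta$, for a suitable $C_0$.

On this event, Theorem 1.1 gives a law in $\mathcal D_\varepsilon(\widehat{\mathbb P}_N)$ with the same mean and covariance as $\mathbb P$. This proves the first inequality in (8).

Finally, let $\mathbb Q\in\mathcal D_\varepsilon(\widehat{\mathbb P}_N)$. For each $x$, the quantity $\rho(x)$ is the Euclidean distance between two (mean, standard deviation) pairs. By (9) and the triangle inequality, its value for $\mathbb Q$ and $\mathbb P$ is at most $2\varepsilon\|x\|$. Theorem 1.1, now with center $\mathbb P$, gives a law in $\mathcal D_{2\varepsilon}(\mathbb P)$ with the moments of $\mathbb Q$. This proves the second inequality. □
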